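\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\begin{document}

\title{Global training of $H^1$-regularized analytic neural ODEs of fixed width: determining nodes and depth selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global minimization of the $H^1$-regularized training objective for neural ODEs and for the residual networks obtained from them by explicit Euler time stepping. The width, the time horizon and the regularization parameter are fixed, the vector field and the loss are real analytic, and the data lie in a fixed box. No convexity or second-order condition is assumed. For $m$ samples and any grid with $K$ layers, we show that the objective can be minimized globally to accuracy $\eps$ with $O((m+K)\log^\gamma(1/\eps))$ operations in exact real arithmetic. A single forward pass takes of order $mK$ operations. For uniform grids, and for the neural ODE itself, the cost is $O(m\log^\gamma(1/\eps))$ regardless of the depth. At the same cost one finds the smallest uniform depth whose optimal objective meets a given target, up to $\eps$ in the objective. The exponent $\gamma$ depends on the fixed quantities, and our bound for it is very large for weak regularization.
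\end{abstract}

\section{Introduction}

A residual network can be read as an explicit Euler scheme for a differential equation whose coefficients are the trainable weights \cite{Benning,Chen,HR}. Training then becomes an optimal control problem. For data $(x^i_{\rm in},y^i)$, $i=1,\dots,m$, and a regularizer that penalizes the weights and their variation in depth, it reads
\begin{equation}\label{OCP}
\begin{aligned}
&\min\ \frac1m\sum_{i=1}^m\ell(x^i(T),y^i)+\frac\lambda2\int_0^T\big(|\theta|^2+|\dot\theta|^2\big)\,dt\quad\text{over }\theta,\\
&\text{subject to:}\quad \dot x^i=f(x^i,\theta),\quad x^i(0)=x^i_{\rm in}.
\end{aligned}
\end{equation}
A time grid with $K$ intervals turns \eqref{OCP} into the training problem for a network with $K$ layers.

Hinterm\"uller, Hinze and Korolev \cite{HHK} ask how deep such a network has to be. They take the optimal value of \eqref{OCP} as the goal of an adaptive method and insert layers where a dual-weighted residual indicator is large. Since the problem is nonconvex, their solver delivers approximate stationary points. The indicator gives no guaranteed information on the distance to the global minimum, either at the current depth or in the continuous problem. In their outlook they propose to exploit the hierarchy of grids by multilevel minimization.

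Here we show that a two-level method computes these global minima at a cost that is polynomial in the number of correct digits. We fix the width, $T$ and $\lambda>0$, assume that $f$ and $\ell$ are real analytic, with $\ell\ge0$ and $f$ of at most linear growth in $x$, and let the data range over a fixed box. The $\tanh$ networks with cross-entropy loss of \cite{HHK} are covered. We count operations in exact real arithmetic. Under these assumptions we prove the following.
\begin{enumerate}
\item On any grid with $K$ layers, the optimal value and a network attaining it up to $\eps$ can be computed with
\[
C\,(m+K)\log^\gamma(1/\eps)
\]
operations (Theorem~\ref{thm:grid}). Thus, when both $m$ and $K$ are large, global training is cheaper than one forward pass through the data.
\item For uniform grids of any depth, and for the neural ODE, the cost is $Cm\log^\gamma(1/\eps)$. At this cost one also finds the smallest uniform depth that meets a prescribed target, up to $\eps$ in the objective (Theorem~\ref{thm:depth}).
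\end{enumerate}
The numbers $C$ and $\gamma$ do not depend on the data, on $m$ or on the grid. They do depend on the width, $T$ and $\lambda$. These are statements about complexity, and we do not claim that the algorithms are practical for small $\lambda$.

The proofs rest on two properties of the $H^1$ regularizer. First, once the weights are prescribed at a fixed number of times, the rest of the training problem is strongly convex on the relevant ball, at every depth. Second, on uniform grids the resulting finite-dimensional problem is, up to an exponentially small error, analytic in the reciprocal of the depth.

To the best of our knowledge, global bounds of this kind are new for \eqref{OCP}. Related depth-adaptive methods \cite{KBD,KSB}, adaptive time stepping for neural ODEs \cite{FNN} and multilevel training methods \cite{CGS,GKK,GKT,HR} do not address global optimality. The closest work we know is the complete search method of Houska and Chachuat \cite{HC} for nonconvex problems in Hilbert space. Its bounds are exponential in a power of $1/\eps$ under finite smoothness, and of order $\exp(O(\log^2(1/\eps)))$ when the solution has an exponentially convergent expansion. For semilinear elliptic control, a checkable sufficient condition for global optimality is given in \cite{ADH}. For neural networks, the linear programs of \cite{BMP} have size exponential in the number of parameters, hence in the depth. The algorithms of \cite{GKMR,ZLWJ} are exponential in a power of $1/\eps$, but they allow high-dimensional inputs, which ours do not.

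Several of our tools are classical. The elimination of convex directions is the reduction of Amann and of Conley and Zehnder \cite{Amann,CZ}, and the notion of determining nodes is due to Foias and Temam \cite{FT}. That analytic functions can be maximized in polynomial time is known from computable analysis; see \cite{KMRZ}. Compression of data by matching moments is used in \cite{WLPCZ}. Exponentially accurate interpolation of near-identity maps goes back to Neishtadt \cite{Nei}, and we use Newton interpolation of orbits in the manner of Gelfreich and Vieiro \cite{GV}.

The paper is organized as follows. Section~\ref{sec:setting} states the problem and the cost model. Section~\ref{sec:analytic} establishes analyticity of the loss and compresses the data. Determining nodes are introduced in Section~\ref{sec:nodes}, and the global solver in Section~\ref{sec:solver}. Section~\ref{sec:depth} treats the depth as an analytic parameter, and Section~\ref{sec:select} uses this to select the depth. We close with an outlook. An estimate for the Euler scheme is proved in the appendix.

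\section{Neural ODEs and the training problem}\label{sec:setting}

Let $d$ be the width and $n$ the number of parameters per layer. The following is assumed throughout.

\begin{assumption}\label{ass}
The field $f:\R^d\times\R^n\to\R^d$ is real analytic, and $|f(x,\theta)|\le\alpha(|\theta|)(1+|x|)$ for a nondecreasing function $\alpha$. The data $z^i=(x^i_{\rm in},y^i)$ lie in a fixed compact box $Z=Z_x\times Z_y\subset\R^d\times\R^{d_{\rm out}}$. The loss $\ell:\R^d\times\R^{d_{\rm out}}\to\R$ is real analytic and nonnegative on $\R^d\times Z_y$. The numbers $T>0$ and $\lambda>0$ are fixed.
\end{assumption}

The setting of \cite{HHK} corresponds to $f=\tanh(Wx+b)$ and the cross-entropy with $Z_y=[0,1]^{d_{\rm out}}$. The fixed input and output matrices are absorbed into $x_{\rm in}$ and $\ell$. Another example is $f=e^{w}\tanh(Wx+b)$ with $w$ a component of $\theta$. Then the step sizes are trained as well, as in \cite{AntilDH,Benning}, here subject to the $H^1$ penalty.

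We write $\nrm\cdot$ and $(\cdot,\cdot)$ for the norm and inner product of $H^1(0,T;\R^n)$, and fix $\kappa$ with $\nrm\theta_\infty\le\kappa\nrm\theta$. For a grid $\tau=\{0=t_0<\dots<t_K=T\}$, let $\U_\tau$ be the space of continuous, piecewise linear controls. We use the DG(0)--CG(1) scheme of \cite{HHK}:
\begin{equation}\label{euler}
x_0=x_{\rm in},\qquad x_{j+1}=x_j+(t_{j+1}-t_j)\,f\big(x_j,\theta(\tfrac{t_j+t_{j+1}}2)\big).
\end{equation}
For $z=(x_{\rm in},y)$ and continuous $\theta$, put $l_\tau(\theta,z)=\ell(x_K,y)$ and
\[
L_\tau(\theta)=\frac1m\sum_{i=1}^m l_\tau(\theta,z^i),\qquad
\J_\tau(\theta)=L_\tau(\theta)+\frac\lambda2\nrm\theta^2,\qquad
V_\tau=\min_{\U_\tau}\J_\tau .
\]
The symbol $\tau=\infty$ stands for the neural ODE, with $\U_\infty=H^1(0,T;\R^n)$. For the uniform grid with $K$ intervals we write $\J_K$ and $V_K$. An \emph{$\eps$-minimizer} is a control $\theta\in\U_\tau$ with $\J_\tau(\theta)\le V_\tau+\eps$.

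Minimizers exist by the direct method, since $H^1$ embeds compactly into $C([0,T])$; cf.\ \cite{HHK}. By Gr\"onwall's inequality, $\J_\tau(0)\le\lambda R_0^2/2$ for a constant $R_0$ independent of the grid and the data. Hence all minimizers satisfy $\nrm\theta\le R_0$. We set $R=2R_0+2$.

An \emph{operation} is an exact arithmetic operation or comparison of real numbers, or an evaluation of the square root, the cosine, $f$, $\ell$, or the first derivatives of $f$ and $\ell$. Depths may also be divided with remainder. A forward pass, a backward pass and a tridiagonal solve give the $H^1$ gradient of $L_\tau$ in $O(mK)$ operations \cite{HHK}.

All constants, including those implicit in $O(\cdot)$, depend only on $f,\ell,Z,T,\lambda$, and the algorithms may use them. The integer $k\ge k_0$ is an accuracy parameter, where $k_0$ is a sufficiently large constant. In the end $k=\log_2(1/\eps)+O(1)$. The symbol $\poly(k)$ denotes a bound $Ck^\gamma$.

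\section{Analyticity of the loss and compression of the data}\label{sec:analytic}

Let $\Theta\subset\R^n$ be the closed ball of radius $3\kappa R$ about $0$. Let $\D_r$ be the set of $\theta\in C([0,T];\C^n)$ at uniform distance less than $r$ from some function in $C([0,T];\Theta)$. Let $Z_r$ be the complex $r$-neighbourhood of $Z$.

\begin{proposition}\label{prop:holo}
There are $\rho,M>0$ such that, for every grid and for $\tau=\infty$, the function $l_\tau$ extends holomorphically to $\D_\rho\times Z_\rho$, with $|l_\tau|\le M$.
\end{proposition}

\begin{proof}
By Gr\"onwall's inequality, all trajectories with initial value in $Z_x$ and control values in $\Theta$ stay in a fixed closed ball $X$. By compactness, there is $\rho_0>0$ such that $f$ and $\ell$ extend holomorphically to the complex $\rho_0$-neighbourhoods $\Omega$ of $X\times\Theta$ and $\Omega'$ of $X\times Z_y$. We may assume that they are bounded there, together with their first two derivatives. Both neighbourhoods are convex. Put $M=\sup_{\Omega'}|\ell|$.

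Perturb a real pair $(\theta,z)$ by less than $\rho$. As long as the perturbed trajectory and control stay in $\Omega$, Gr\"onwall's inequality bounds the change of the state by $C\rho$. We choose $\rho$ so small that $(x(t),\theta(t))$ and $(x(T),y)$ stay within $\rho_0/2$ of $X\times\Theta$ and $X\times Z_y$. For a finite grid, $l_\tau$ is then a composition of holomorphic maps. For $\tau=\infty$, we use the holomorphic dependence of solutions of differential equations on parameters.
\end{proof}

By Cauchy's estimates, $\J_\tau$ and its gradient are Lipschitz continuous on the ball $\nrm\theta\le3R$, uniformly in the grid and the data.

We need the following standard fact, which follows from the one-dimensional theory \cite{Tref} applied in each variable.
\begin{itemize}
\item[(I)] Let a function be holomorphic and bounded by $M$ on the complex $r$-neighbourhood of a box in $\R^p$. Its tensor interpolant of degree $D$ in each variable, at the zeros of the Chebyshev polynomial, has error at most $C'Me^{-c'D}$ on the box. The interpolation operator has norm at most $C'D^p$. Here $C',c'>0$ depend only on $p$, $r$ and the size of the box.
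\end{itemize}

\begin{proposition}\label{prop:data}
With $m\poly(k)$ operations one can compute $\poly(k)$ points $z_\mu\in Z$ and real weights $\omega_\mu$ such that, for every $\tau$, the function $\widetilde L_\tau=\sum_\mu\omega_\mu\,l_\tau(\cdot,z_\mu)$ satisfies
\[
|\widetilde L_\tau-L_\tau|\le2^{-k}\quad\text{on }\D_\rho .
\]
\end{proposition}

\begin{proof}
Apply (I) to $z\mapsto l_\tau(\theta,z)$ with $D=O(k)$. Let $z_\mu$ be the interpolation points, and let $\omega_\mu$ be the mean of the corresponding Lagrange polynomial over the data.
\end{proof}

The weights may be negative. This is harmless, because the estimate holds on the complex domain and gives $|\widetilde L_\tau|\le M+1$ there.

\section{Determining nodes}\label{sec:nodes}

Put $M'=M+1$ and $\rho_1=\min\{1,\rho/(4\kappa)\}$. We fix $N\in\N$ so large that $H=T/N$ satisfies
\begin{equation}\label{H}
\frac{2M'}{\rho}\,H^{1/2}\le\lambda\rho_1,\qquad \frac{16M'}{\rho^2}\,H\le\frac\lambda2 .
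\end{equation}
The times $H,2H,\dots,NH$ need not belong to the grid. For a closed subspace $Y\subset H^1(0,T;\R^n)$, define the fine space
\[
Y^f=\{\eta\in Y:\ \eta(\nu H)=0,\ \nu=1,\dots,N\}.
\]
The coarse space $Y^c$ is its orthogonal complement in $Y$, so $\dim Y^c\le nN$. We denote the orthogonal projections by $\Pi^f$ and $\Pi^c$, and complexifications by a subscript $\C$. Every time is within $H$ of a node. Therefore
\begin{equation}\label{poinc}
\nrm\eta_\infty\le H^{1/2}\nrm\eta\qquad\text{for }\eta\in Y^f_\C .
\end{equation}

To prepare for Section~\ref{sec:depth}, we let the loss depend on a scalar parameter. We call $G(\theta,s)$ \emph{admissible} if it is holomorphic on $(\D_\rho\cap Y_\C)\times\{|s|<2\}$, bounded by $M'$, and real for real arguments. We then put
\[
J(\theta,s)=G(\theta,s)+\frac\lambda2(\theta,\theta),
\]
where the inner product is extended bilinearly. Both $L_\tau$ and $\widetilde L_\tau$ are admissible and do not depend on $s$. Let $\mathcal C\subset Y^c_\C$ be the $\rho_1$-neighbourhood of the real ball $\{c\in Y^c:\nrm c\le2R\}$.

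\begin{proposition}[Reduction to the coarse space]\label{prop:red}
Let $G$ be admissible. Then we have the following.
\begin{enumerate}
\item For $c\in\mathcal C$ and $|s|<2$, the iteration
\begin{equation}\label{iter}
\zeta_{j+1}=-\lambda^{-1}\Pi^f\nabla_\theta G(c+\zeta_j,s),\qquad \zeta_0=0,
\end{equation}
is a contraction with factor $1/2$ on $\{\zeta\in Y^f_\C:\nrm\zeta\le\rho_1\}$. Its fixed point $\psi(c,s)$ and the reduced objective
\[
\Phi(c,s)=J(c+\psi(c,s),s)
\]
are holomorphic, and $|\Phi|\le C$.
\item For real $c,s$ with $\nrm c\le2R$ and $|s|<2$, the function $J(c+\cdot,s)$ is $\lambda/2$-strongly convex on $\{\zeta\in Y^f:\nrm\zeta\le R\}$, and $\psi(c,s)$ is its minimizer there.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta\in\D_{\rho/2}\cap Y_\C$, Cauchy's estimates give
\[
|G'(\theta,s)\eta|\le\frac{2M'}\rho\nrm\eta_\infty,\qquad
|G''(\theta,s)[\eta,\chi]|\le\frac{16M'}{\rho^2}\nrm\eta_\infty\nrm\chi_\infty ,
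\]
where primes denote derivatives in $\theta$. With \eqref{H} and \eqref{poinc}, it follows that
\begin{equation}\label{finebounds}
\nrm{\Pi^f\nabla_\theta G}\le\lambda\rho_1,\qquad \nrm{\Pi^f\nabla_\theta^2G\,\Pi^f}\le\lambda/2 .
\end{equation}
If $c\in\mathcal C$ and $\nrm\zeta\le\rho_1$, then $c+\zeta\in\D_{\rho/2}$, since $2\kappa\rho_1\le\rho/2$. So \eqref{finebounds} shows that \eqref{iter} maps the ball into itself and is a contraction. The fixed point is a uniform limit of holomorphic maps. This proves the first claim.

In the second claim, $c+\zeta$ is real and has norm at most $3R$. Hence \eqref{finebounds} applies and yields strong convexity. The point $\psi(c,s)$ is real, lies in the ball, and is a critical point of $J(c+\cdot,s)$ on $Y^f$. It is therefore the minimizer.
\end{proof}

\begin{remark}
Take $Y=\U_\tau$ and $G=L_\tau$. Then \eqref{iter} is the $H^1$ gradient method with step size $1/\lambda$ and with the weights at the times $\nu H$ held fixed. Moreover, $V_\tau=\min_{\nrm c\le R}\Phi(c)$. Two stationary points of norm at most $R$ that agree at these $N$ times have the same coarse part, and so they coincide. In this sense the nodes are determining at every depth.
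\end{remark}

\section{A two-level global solver}\label{sec:solver}

We use two results from real algebraic geometry. Consider a set in $\R^p$ defined by a fixed number of polynomial inequalities $P_j\ge0$ of degree at most $D\geq2$, with real coefficients.
\begin{itemize}
\item[(S1)] One can decide whether the set is empty with $D^{O(p)}$ arithmetic operations and comparisons \cite{Ren}.
\item[(S2)] The set has at most $D^{O(p)}$ connected components \cite{Mil}.
\end{itemize}
In our applications $p\le nN+1$ and $D=O(k)$, so both bounds are $\poly(k)$.

Let $Y$ be finite-dimensional. In orthonormal coordinates of $Y^c$, we fix a family of $O(1)$ cubes $Q$ which cover the ball of radius $R$ and are contained in the ball of radius $2R$.

\begin{algorithm}[Two-level global solver]\label{alg}\normalfont
Given an admissible $G$, an accuracy parameter $k$ and $s\in[0,1]$:
\begin{enumerate}
\item At each Chebyshev point of each box $Q\times[0,1]$, for degree $O(k)$, run $O(k)$ steps of \eqref{iter} and evaluate $J$.
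\item Interpolate these values by polynomials $P_Q$.
\item Minimize $P_Q(\cdot,s)$ over all cubes by bisection, using (S1). Call the resulting point $c$.
\item Run $k$ steps of \eqref{iter} at $(c,\max\{s,2^{-k}\})$ and return $\theta^s=c+\zeta_k$.
\end{enumerate}
\end{algorithm}

Steps 1 and 2 do not depend on $s$. We define
\begin{equation}\label{v}
v(s)=\min_Q\ \min_{c\in Q}P_Q(c,s).
\end{equation}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} needs $\poly(k)$ evaluations of $G$ and $\nabla_\theta G$, all at real controls and at parameters in $(0,1]$. It needs $\poly(k)$ further scalar operations, vector operations and projections in $Y$. It computes $v(s)$ up to $2^{-k}$. Moreover, $|P_Q-\Phi|\le2^{-k}$ on $Q\times[0,1]$, $\nrm{\theta^s}\le3R$, and
\begin{equation}\label{sandwich}
J(\theta^s,s)-C2^{-k}\le v(s)\le\min_{\theta\in Y,\ \nrm\theta\le R}J(\theta,s)+2^{-k}.
\end{equation}
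\end{proposition}

\begin{proof}
By Proposition~\ref{prop:red}, $\Phi$ is holomorphic and bounded on a fixed complex neighbourhood of $Q\times[0,1]$. By (I), its interpolant of degree $O(k)$ has error at most $2^{-k-1}$. There are $\poly(k)$ interpolation points. At each of them, $O(k)$ steps of \eqref{iter} give $\Phi$ accurately enough to change the interpolant by at most $2^{-k-1}$. This proves the bound for $P_Q$.

If $\nrm\theta\le R$, then $\Pi^c\theta$ lies in one of the cubes, and $\Phi(\Pi^c\theta,s)\le J(\theta,s)$ by Proposition~\ref{prop:red}. This gives the upper bound in \eqref{sandwich}.

In Step 3, $O(k)$ applications of (S1) produce a number $w\in[v(s),v(s)+2^{-k}]$ and a cube containing a point with $P_Q(\cdot,s)\le w$. We halve this cube $O(k)$ times, each time keeping a half that contains such a point. This yields $c\in Q$ within $2^{-k}$ of such a point. By Cauchy's estimates, $\Phi$ and $J$ are Lipschitz continuous in both arguments on the real sets in question. Hence $\Phi(c,s)\le v(s)+C2^{-k}$ and $J(\theta^s,s)\le\Phi(c,s)+C2^{-k}$. Finally, $\nrm{\theta^s}\le2R+\rho_1\le3R$.
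\end{proof}

\begin{theorem}[Global training on an arbitrary grid]\label{thm:grid}
Let Assumption~\ref{ass} hold. There are $C$ and $\gamma$, depending only on $f,\ell,Z,T,\lambda$, with the following property. For all data, every grid $\tau$ with $K$ intervals and every $\eps\in(0,1/2)$, one can compute $V_\tau$ up to $\eps$, and an $\eps$-minimizer of $\J_\tau$, with at most
\[
C\,(m+K)\log^\gamma(1/\eps)
\]
operations.
\end{theorem}

\begin{proof}
We compute $\widetilde L_\tau$ from Proposition~\ref{prop:data} and apply Algorithm~\ref{alg} with $Y=\U_\tau$ and $G=\widetilde L_\tau$. The coarse space is spanned by the Riesz representers of the $nN$ point evaluations. So an orthonormal basis is obtained from tridiagonal solves and the Gram--Schmidt process in $O(K)$ operations. Each vector operation or projection costs $O(K)$. Each evaluation of $\widetilde L_\tau$ or its gradient costs $K\poly(k)$.

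On the ball of radius $3R$ we have $|J-\J_\tau|\le2^{-k}$, and $\J_\tau$ has a minimizer of norm at most $R$. Thus \eqref{sandwich} gives
\[
V_\tau\le\J_\tau(\theta^s)\le v(s)+C2^{-k}\le V_\tau+C'2^{-k}.
\]
It remains to choose $k=\log_2(1/\eps)+O(1)$.
\end{proof}

The exponent $\gamma$ grows with $N$. If the regularizer is centred at a small random control, the power of $\log(1/\eps)$ drops to one in expectation, and no polynomial minimization is needed. The proof is a count of nearly critical points of Kac--Rice type.

\begin{proposition}[Randomly centred regularizer]\label{prop:random}
Fix the data, a finite grid $\tau$ and $\beta\in(0,1]$. Let $\theta_\circ$ be uniformly distributed in the ball of radius $\beta$ in $\U_\tau^c$. Then a global $\eps$-minimizer of $L_\tau(\theta)+\frac\lambda2\nrm{\theta-\theta_\circ}^2$ over $\U_\tau$ can be found, for $\eps\in(0,1/2)$, with an expected number of at most $C\beta^{-nN}\log(1/\eps)$ forward and backward passes.
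\end{proposition}

\begin{proof}
Since $\theta_\circ$ is coarse, \eqref{iter} is unchanged, and the reduced objective is $\Phi(c)-\lambda(\theta_\circ,c)$ up to a constant. Comparison with $\theta=0$ shows that a minimizer has norm at most $R_0+2\le R$. Its coarse part $c^\star$ minimizes the reduced objective on the ball of radius $2R$. Hence $\nabla\Phi(c^\star)=\lambda\theta_\circ$.

We subdivide the cubes $Q$ dyadically. At level $j$, for each child of a cube retained at level $j-1$, we compute $\psi$ at its centre $c$ up to $2^{-j}$. As $\psi$ is Lipschitz continuous, $O(1)$ steps of \eqref{iter} suffice if we start from the approximation for the parent. This gives
\[
\nabla\Phi(c)=\lambda c+\Pi^c\nabla L_\tau(c+\psi(c))
\]
up to $C2^{-j}$. We retain the child if the computed vector is within $C_12^{-j}$ of $\lambda\theta_\circ$. Here $C_1$ is so large that cubes containing $c^\star$ are always retained. At level $k$ we return the best computed control, which is a $C2^{-k}$-minimizer.

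Let $p=\dim\U_\tau^c$. A given cube of level $j$ can be retained only if $\lambda\theta_\circ$ is within $C2^{-j}$ of the deterministic vector $\nabla\Phi(c)$. This has probability at most $C(2^{-j}/\beta)^p$. There are at most $C2^{jp}$ cubes of level $j$. So the expected number retained per level is at most $C\beta^{-nN}$.
\end{proof}

\section{The depth as an analytic parameter}\label{sec:depth}

We now consider uniform grids with step $h=T/K$, where $h=0$ for $K=\infty$. Let $I_h$ be nodal interpolation into the space of piecewise linear controls, and let $I_0$ be the identity. The aim is to replace all problems with $h\le k^{-7}$ by a few admissible functions on one space of dimension $O(k)$.

Our tool is the following estimate, proved in Appendix~\ref{app}. Let $g$ be a holomorphic vector field on the ball $B(u_0,2r)$ of a finite-dimensional complex normed space, with $|g|\le\Lambda$. For $h\in\C$ put $S(u)=u+hg(u)$. For $h\ne0$, let $\mathcal N(t)$ be the polynomial of degree at most $k$ with
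\[
\mathcal N(jh)=S^j(u_0),\qquad j=0,\dots,k .
\]
For $h=0$, let it be the Taylor polynomial of degree $k$ of the solution of $\dot u=g(u)$, $u(0)=u_0$.

\begin{proposition}\label{prop:newton}
Let $\delta_0=r/(8e\Lambda)$, and let $t\in\C$ satisfy $|t|+k|h|\le\delta_0$. Then we have the following.
\begin{enumerate}
\item $|\mathcal N(t)-u_0-tg(u_0)|\le r\,(|t|+k|h|)^2/\delta_0^2$.
\item If $h>0$ and $t=qh$ with $q\in\N_0$, then $|S^q(u_0)-\mathcal N(t)|\le r4^{-k}$. For $h=0$ and $t\ge0$, the same bound holds with $u(t)$ in place of $S^q(u_0)$.
\item $\mathcal N(t)$ is holomorphic in any parameters on which $t,h,u_0,g$ depend holomorphically, also at $h=0$.
\end{enumerate}
\end{proposition}

We first apply this to the optimality system. It shows that the optimal weights of a deep network are, up to an exponentially small error, the values of one polynomial.

\begin{proposition}\label{prop:reg}
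There is an integer constant $C_*$ with the following property. Let $K\in\N\cup\{\infty\}$ with $h\le k^{-7}$, and let $\theta$ be a minimizer of $\J_K$. Then there is a polynomial $\theta^\sharp$ of degree at most $C_*k$ with $\nrm{I_h\theta^\sharp-\theta}\le C4^{-k}$.
\end{proposition}

\begin{proof}
Let $K$ be finite. Write
\[
\theta_j=\theta(t_j),\qquad \sigma_j=(\theta_{j+1}-\theta_j)/h,\qquad \bar\theta_j=\theta_j+h\sigma_j/2 .
\]
Define the adjoints by $p^i_K=\nabla_x\ell(x^i_K,y^i)$ and the second equation below. Put $\pi_j=\frac1m\sum_if_\theta(x^i_j,\bar\theta_j)^\top p^i_{j+1}$. Testing the gradient equation with the hat functions, we obtain for $0\le j\le K-2$
\begin{equation}\label{kkt}
\begin{aligned}
x^i_{j+1}-x^i_j&=h\,f(x^i_j,\bar\theta_j),\\
p^i_{j+2}-p^i_{j+1}&=-h\,f_x(x^i_{j+1},\bar\theta_{j+1})^\top p^i_{j+2},\\
\theta_{j+1}-\theta_j&=h\,\sigma_j,\\
\sigma_{j+1}-\sigma_j&=h\Big(\frac{\theta_j+4\theta_{j+1}+\theta_{j+2}}6+\frac{\pi_j+\pi_{j+1}}{2\lambda}\Big).
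\end{aligned}
\end{equation}
The first hat function gives $\sigma_0=h(2\theta_0+\theta_1)/6+h\pi_0/(2\lambda)$. The controls, states and adjoints are bounded by a constant. Hence so are the $\pi_j$, and then the $\sigma_j$.

\emph{Local approximation.} Let $u_j=((x^i_j)_i,(p^i_{j+1})_i,\theta_j,\sigma_j)$ for $0\le j\le K-1$. We use the maximum of the Euclidean norms of the blocks. Since $\theta_{j+2}=\theta_{j+1}+h\sigma_{j+1}$, the system \eqref{kkt} has the form
\[
u_{j+1}=u_j+h\,\Xi(u_j,u_{j+1}).
\]
There are constants $r,\Lambda$ such that $|u_{j+1}-u_j|\le\Lambda h$ and, for every index $b$, the map $\Xi$ is holomorphic on $B(u_b,4r)^2$, with $\Xi$ and $\Xi'$ bounded by $\Lambda$. These constants do not depend on $m$, because the samples are coupled only through the mean $\pi_j$.

For $u\in B(u_b,2r)$ and small $h$, the map $w\mapsto\Xi(u,u+hw)$ is a contraction of the ball $|w|\le\Lambda$. Its fixed point $g(u)$ is holomorphic. By uniqueness, $u_{j+1}=u_j+hg(u_j)$ as long as $u_j\in B(u_b,2r)$.

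We apply Proposition~\ref{prop:newton}, in which $\delta_0$ is now a constant and $kh\le\delta_0/2$. Taking the last component gives a polynomial $w_b$ which is bounded by a constant on the complex disc $|t-t_b|\le\delta_0/2$ and satisfies
\begin{equation}\label{local}
|w_b(t_j)-\sigma_j|\le C4^{-k}\qquad\text{for }0\le t_j-t_b\le\delta_0/2,\quad j\le K-1 .
\end{equation}

\emph{Gluing.} Let $\delta=\delta_0/16$, so that $h\le\delta$. For $\nu\in\mathbb Z$, let $\chi_\nu$ be the convolution of the indicator function of $[\nu\delta,(\nu+1)\delta)$ with $k+1$ centred uniform densities of width $\delta/(k+1)$. These functions form a $C^k$ partition of unity, and
\[
\operatorname{supp}\chi_\nu\subset[(\nu-1)\delta,(\nu+2)\delta],\qquad |\chi_\nu^{(j)}|\le(Ck)^j\quad(j\le k).
\]
For each of the $O(1)$ supports that meet $[0,T]$, choose $b(\nu)\le K-1$ such that the part of the support in $[0,T]$ lies in $[t_{b(\nu)},t_{b(\nu)}+\delta_0/4]$. On this interval, Cauchy's estimates give $|w_{b(\nu)}^{(j)}|\le C^{j+1}j!$. By Leibniz' rule and \eqref{local}, the function $\widetilde w=\sum_\nu\chi_\nu w_{b(\nu)}$ satisfies
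\[
|\widetilde w^{(k)}|\le(Ck)^k\ \text{ on }[0,T],\qquad |\widetilde w(t_j)-\sigma_j|\le C4^{-k}\quad(0\le j\le K-1).
\]

Jackson's theorem \cite{Cheney} states that, for $D\ge2k$, a function $\widetilde w\in C^k([0,T])$ is within $(C/D)^k\nrm{\widetilde w^{(k)}}_\infty$ of a polynomial of degree less than $D$. For $D=C_*k$ with $C_*$ large, we obtain a polynomial $w$ with $|w(t_j)-\sigma_j|\le C4^{-k}$ for all $j$. Let $\theta^\sharp$ be the polynomial with
\[
\theta^\sharp(0)=\theta_0,\qquad \theta^\sharp(t+h)-\theta^\sharp(t)=hw(t).
\]
Then $I_h\theta^\sharp-\theta$ vanishes at $0$, and its slopes are bounded by $C4^{-k}$. This proves the claim for finite $K$.

For $K=\infty$, the optimality system is $\dot u=\Xi(u,u)$ with $h=0$, $\sigma=\dot\theta$ and $\sigma(0)=0$. The same argument applies with all times as grid points and $\dot\theta^\sharp=w$.
\end{proof}

From now on, $Y$ is the space of $\R^n$-valued polynomials of degree at most $C_*k$, with the $H^1$ inner product. By Markov's inequality, the derivative $\partial$ has norm at most $Ck^2$ on the polynomials of degree at most $2C_*k$, with respect to $\nrm\cdot_\infty$.

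We first treat the regularizer. For $\theta\in Y_\C$ and $h\in\C$ let
\[
e_h(t)=\Big(\frac{\theta(t+h)-\theta(t)}h\Big)^{2}+\frac{\theta(t)^2+\theta(t)\cdot\theta(t+h)+\theta(t+h)^2}3 ,
\]
where squares are bilinear dot products. Define
\[
E_h(\theta)=\int_0^T\frac{h\partial}{e^{h\partial}-1}\,e_h(t)\,dt .
\]
The power series in $h\partial$ terminates on polynomials. So $E_h(\theta)$ is a polynomial in $h$, and $E_0(\theta)=(\theta,\theta)$. For $h=T/K$ and real $\theta$, the Euler--Maclaurin formula gives
\[
E_h(\theta)=h\sum_{j=0}^{K-1}e_h(t_j)=\nrm{I_h\theta}^2 .
\]
For $|h|\le2k^{-7}$, Markov's inequality yields $\nrm{e_0}_\infty\le Ck^4\nrm\theta_\infty^2$ and $\nrm{e_h-e_0}_\infty\le C|h|k^6\nrm\theta_\infty^2$. It also shows that the operator under the integral differs from the identity by $O(|h|k^2)$. Therefore
\begin{equation}\label{Eh}
|E_h(\theta)-E_0(\theta)|\le\frac Ck\nrm\theta_\infty^2 .
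\end{equation}

Next we treat the loss. We skip most of the layers by Newton interpolation.

\begin{proposition}\label{prop:skip}
Let $B=k^3$. For each $a\in\{0,\dots,B-1\}$ there is an admissible function $G_a$ on $Y$ with the following properties.
\begin{enumerate}
\item For real $\theta\in\D_\rho\cap Y$ and $s\in(0,1]$, $G_a$ and $\nabla_\theta G_a$ can be evaluated with $m\poly(k)$ operations.
\item Let $K\ge Tk^7$ with $K\equiv a\pmod B$, or let $K=\infty$. Put $s=k^7h$. Then all real $\theta\in Y$ with $\nrm\theta\le3R$ satisfy
\[
\Big|G_a(\theta,s)+\frac\lambda2\nrm\theta^2-\J_K(I_h\theta)\Big|\le C2^{-k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta\in\D_\rho\cap Y_\C$, $|s|<2$ and $h=sk^{-7}$. For a given sample, consider the field
\[
g(t,x)=\Big(1,\ f\big(x,\tfrac12(\theta(t)+\theta(t+h))\big)\Big).
\]
For $h=T/K$, the map $S=\mathrm{id}+hg$ is one layer of \eqref{euler} with control $I_h\theta$. Put $\delta=(T-ah)/B$. Starting from $(0,x_{\rm in})$, we apply $S$ exactly $a$ times. We then take $B$ \emph{long steps}. Each of them replaces the current point $u_0$ by $\mathcal N(\delta)$. The time component advances by exactly $\delta$ in a long step. Denote the points obtained by $(\xi_\mu,\widetilde x_\mu)$, where $\xi_\mu=ah+\mu\delta$ and $0\le\mu\le B$. We define
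\[
G_a(\theta,s)=\frac1m\sum_{i=1}^m\ell(\widetilde x^{\,i}_B,y^i)+\frac\lambda2\big(E_h(\theta)-E_0(\theta)\big).
\]

\emph{Admissibility.} Let $x(t)$ be the complex solution of the neural ODE with control $\theta$. By the proof of Proposition~\ref{prop:holo}, $(x(t),\theta(t))$ stays within $\rho_0/2$ of $X\times\Theta$. Put $\delta^*=T/B$ and $\xi^*_\mu=\mu\delta^*$. Then
\[
|\delta-\delta^*|\le2k^{-7},\qquad |\xi_\mu-\xi^*_\mu|\le2k^{-4}.
\]
Markov's inequality and Taylor's formula give $|\dot\theta|\le Ck^2$ on the complex $k^{-2}$-neighbourhood of $[0,T]$.

We show by induction that $|\widetilde x_\mu-x(\xi^*_\mu)|\le C_2/k$ for a constant $C_2$. The first $a$ steps change the state by $O(k^{-4})$. Suppose that the bound holds up to index $\mu$. Then, for $k\ge k_0$, the field $g$ is holomorphic and bounded by a constant $\Lambda$ on the ball of radius $2r$ about $(\xi_\mu,\widetilde x_\mu)$. Here $r=c_1k^{-2}$ with a small constant $c_1$. So $\delta_0$ is of order $k^{-2}$, while $|\delta|+k|h|=O(k^{-3})$. The first claim of Proposition~\ref{prop:newton} and the bounds above give
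\[
\widetilde x_{\mu+1}=\widetilde x_\mu+\delta^*f(\widetilde x_\mu,\theta(\xi^*_\mu))+O(k^{-4}).
\]
The values $x(\xi^*_\mu)$ satisfy the same relation, because $|\ddot x|\le Ck^2$. The constants in these relations do not depend on $C_2$. The discrete Gr\"onwall inequality bounds the difference by $CBk^{-4}=C/k$, which closes the induction.

In particular $(\widetilde x_B,y)\in\Omega'$. By the third claim of Proposition~\ref{prop:newton}, $G_a$ is holomorphic. It is real for real arguments, and \eqref{Eh} gives $|G_a|\le M+C/k\le M'$.

\emph{Cost.} For $h>0$, a long step consists of $k$ applications of $S$ and one polynomial interpolation. So $G_a$ is computed in $m\poly(k)$ operations. We obtain the gradient by differentiating this computation in the directions of an orthonormal basis of $Y$.

\emph{Accuracy.} Let $K=Bq+a$. Then $\delta=qh$. By the second claim of Proposition~\ref{prop:newton}, each long step differs by at most $r4^{-k}$ from $q$ layers of the network started at the same point. These $q$ layers amplify a difference of states by at most $e^{C\delta}$. Hence
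\[
|\widetilde x_B-x_K|\le CB4^{-k}\le C2^{-k}.
\]
Together with $E_h(\theta)=\nrm{I_h\theta}^2$, this proves the claim. For $K=\infty$ the first $a$ steps have length zero, and the same argument applies to the flow.
\end{proof}

\section{Depth-independent training and depth selection}\label{sec:select}

\begin{theorem}\label{thm:depth}
Let Assumption~\ref{ass} hold. There are $C$ and $\gamma$, depending only on $f,\ell,Z,T,\lambda$, such that for all data and all $\eps\in(0,1/2)$ each of the following tasks takes at most $Cm\log^\gamma(1/\eps)$ operations.
\begin{enumerate}
\item Given a uniform depth $K\in\N\cup\{\infty\}$, compute $V_K$ up to $\eps$, and compute an $\eps$-minimizer of $\J_K$. For $K\ge C\log^7(1/\eps)$, the $\eps$-minimizer is returned as $I_h\theta$, where $\theta$ is a polynomial of degree at most $C\log(1/\eps)$.
\item Given a target $\bar V\in\R$, either return a depth $K\in\N$ with
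\[
V_K\le\bar V+\eps\qquad\text{and}\qquad V_{K'}>\bar V-\eps\quad\text{for all }K'<K,
\]
or report correctly that $V_{K'}>\bar V-\eps$ for all $K'\in\N\cup\{\infty\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are only $\poly(k)$ depths $K<Tk^7$. Theorem~\ref{thm:grid} treats all of them to accuracy $2^{-k}$ with $m\poly(k)$ operations.

For the other depths, we carry out Steps 1 and 2 of Algorithm~\ref{alg} for each of the $B$ functions $G_a$. Since $\dim Y=O(k)$, this takes $m\poly(k)$ operations. Let $J_a$ and $v_a$ be the corresponding objective and the function \eqref{v}. Let $K$, $a$ and $s$ be related as in Proposition~\ref{prop:skip}.

Let $\theta^\sharp$ be the polynomial from Proposition~\ref{prop:reg}. Then $\nrm{I_h\theta^\sharp}\le R_0+1$. By \eqref{Eh}, $\nrm{I_h\theta^\sharp}^2\ge\frac14\nrm{\theta^\sharp}^2$, so that $\nrm{\theta^\sharp}\le R$. Now \eqref{sandwich} and Propositions~\ref{prop:reg} and~\ref{prop:skip} give
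\begin{align*}
v_a(s)&\le J_a(\theta^\sharp,s)+2^{-k}\le\J_K(I_h\theta^\sharp)+C2^{-k}\le V_K+C'2^{-k},\\
v_a(s)&\ge J_a(\theta^s,s)-C2^{-k}\ge\J_K(I_h\theta^s)-C'2^{-k}\ge V_K-C'2^{-k}.
\end{align*}
Thus $I_h\theta^s$ is a $C2^{-k}$-minimizer, which proves the first claim. We have also shown that
\begin{equation}\label{curve}
\big|V_K-v_a(k^7T/K)\big|\le C2^{-k}
\end{equation}
holds simultaneously for all $K\ge Tk^7$ with $K\equiv a\pmod B$, and for $K=\infty$ and every $a$.

For the second claim, let $K_1=\lceil2^kTk^7\rceil$. The reduced objectives are Lipschitz continuous in $s$. So \eqref{curve} implies
\begin{equation}\label{tail}
|V_K-V_\infty|\le C2^{-k}\qquad\text{for }K\ge K_1 .
\end{equation}
We look for the least $K\le K_1$ whose approximate value is at most $\bar V$. The depths below $Tk^7$ are inspected one by one. For the others, fix a residue $a$ and a cube $Q$, and consider the set
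\[
A=\Big\{q\in\R:\ Tk^7\le Bq+a\le K_1,\ \ \min_{c\in Q}P_Q\Big(c,\frac{k^7T}{Bq+a}\Big)\le\bar V\Big\}.
\]
It is a continuous image of a compact set in the variables $(c,s)$ that is defined by $O(1)$ polynomial inequalities. By (S2), $A$ consists of $\poly(k)$ closed intervals. By (S1), we can decide with $\poly(k)$ operations whether $A$ meets a given closed interval.

We find the least integer in $A$ as follows, starting from $q=0$. If $q\in A$, we stop. Otherwise we find by bisection the least integer $q'>q$ with $A\cap[q,q']\ne\emptyset$, and continue from $q'$. If there is no such $q'$, the search ends without a result. Each round takes $O(\log K_1)=O(k)$ decisions. In each round, $(q,q']$ contains the left endpoint of a component of $A$. So there are $\poly(k)$ rounds.

We return the least depth found among the small depths and over all $a$ and $Q$. By \eqref{curve}, it has the stated properties when $k=\log_2(1/\eps)+O(1)$. If no depth is found, then $V_{K'}>\bar V-C2^{-k}$ for all $K'\le K_1$. By \eqref{tail}, this extends to all larger depths and to $K'=\infty$, with a larger constant.
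\end{proof}

\begin{remark}[Guaranteed error control]
Let $\theta\in\U_\tau$ be any control on a grid with $K$ intervals such that $\J_\tau(\theta)\le\J_\tau(0)$. It may, for example, come from the adaptive method of \cite{HHK}. Its goal error splits as
\[
\J_\tau(\theta)-V_\infty=\big(\J_\tau(\theta)-V_\tau\big)+\big(V_\tau-V_\infty\big)
\]
into an optimization error and a discretization error. By Proposition~\ref{prop:data} and Theorems~\ref{thm:grid} and~\ref{thm:depth}, both terms can be computed up to $\eps$ with $C(m+K)\log^\gamma(1/\eps)$ operations. No remainder is neglected, and $\theta$ need not be stationary.
\end{remark}

\begin{remark}[Size of the exponent]
The proofs give $\gamma=O(nN+d+d_{\rm out})$ with an absolute implied constant. The number $N$ in \eqref{H} inherits the Gr\"onwall factor of Proposition~\ref{prop:holo}. For $\tanh$ networks with cross-entropy loss, the resulting bound for $N$ is exponential in $\lambda^{-1/2}$. We do not know whether this is necessary.
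\end{remark}

\section{Conclusion and outlook}

For analytic networks of fixed width and horizon, with fixed $H^1$ regularization and bounded data, the nonconvex part of training has a dimension that does not grow with the depth. As a result, global training in real arithmetic is possible at a cost that is linear in the number of samples and layers, up to a power of $\log(1/\eps)$. On uniform grids the dependence on the number of layers disappears, and the required depth can be computed.

Three questions remain open. (i) We optimize on any given grid and over all uniform depths, and penalized step sizes can be trained through the choice of $f$. We do not solve the unpenalized optimization over all grids with $K$ intervals. (ii) An a posteriori version of \eqref{H}, based on computed states and adjoints, could give far fewer determining nodes. It might make the search in Proposition~\ref{prop:random} usable in practice. (iii) Our bounds count exact real operations, and a floating-point analysis has yet to be carried out.

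\appendix
\section{Newton interpolation of the Euler scheme}\label{app}

We prove Proposition~\ref{prop:newton}. For a holomorphic map $\varphi$, define
\[
(\mathsf A\varphi)(u)=\int_0^1\varphi'\big(u+\vartheta hg(u)\big)\,g(u)\,d\vartheta .
\]
This equals $(\varphi\circ S-\varphi)/h$ for $h\ne0$, and $\varphi'g$ for $h=0$. Newton's interpolation formula, or Taylor's formula if $h=0$, reads
\begin{equation}\label{newton}
\mathcal N(t)=\sum_{j=0}^k\frac{t(t-h)\cdots(t-(j-1)h)}{j!}\,(\mathsf A^j\mathrm{id})(u_0).
\end{equation}

Fix $1\le j\le k+1$. Since $k|h|\le\delta_0$, we have $|h|\Lambda\le r/(2j)$. Suppose that $|\varphi|\le b$ on $B(u_0,r')$, where $r<r'\le2r$. For $u\in B(u_0,r'-r/j)$, the points $u+\vartheta hg(u)$ are at distance at least $r/(2j)$ from the boundary of $B(u_0,r')$. Cauchy's estimate then gives $|\mathsf A\varphi(u)|\le2j\Lambda b/r$. We start from $\mathsf A\,\mathrm{id}=g$ on $B(u_0,2r)$ and apply this bound $j-1$ times. Using $j^j\le e^jj!$, we obtain
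\begin{equation}\label{cauchy}
|\mathsf A^j\mathrm{id}|\le\Lambda\Big(\frac{2j\Lambda}r\Big)^{j-1}\le\frac{r\,j!}{(4\delta_0)^j}\qquad\text{on }B(u_0,r).
\end{equation}
Hence the $j$-th term of \eqref{newton} is at most $r\big((|t|+k|h|)/(4\delta_0)\big)^j$. Summing over $j\ge2$ proves the first claim. The third claim follows from \eqref{newton} and the definition of $\mathsf A$.

For the second claim, the points $u_i=S^i(u_0)$ with $i\le q$ stay in $B(u_0,r)$, because $\Lambda t<r$. If $q\le k$, then $u_q=\mathcal N(t)$. Otherwise, let $\Delta$ be the forward difference. The remainder in Newton's formula is
\[
u_q-\mathcal N(t)=\sum_{i=0}^{q-k-1}\binom{q-1-i}{k}\Delta^{k+1}u_i,\qquad
\Delta^{k+1}u_i=h^{k+1}(\mathsf A^{k+1}\mathrm{id})(u_i).
\]
The binomial coefficients sum to $\binom q{k+1}\le q^{k+1}/(k+1)!$. By \eqref{cauchy}, the remainder is at most $r(t/(4\delta_0))^{k+1}\le r4^{-k}$. For $h=0$, the integral remainder in Taylor's formula gives the same bound. \qed

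\begin{thebibliography}{99}\small
\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, M.~Hinze. Global minima for semilinear optimal control problems. \emph{Comput. Optim. Appl.} 65 (2016).
\bibitem{Amann} H.~Amann. Saddle points and multiple solutions of differential equations. \emph{Math. Z.} 169 (1979).
\bibitem{AntilDH} H.~Antil, H.~D\'iaz, E.~Herberg. An optimal time variable learning framework for deep neural networks. arXiv:2204.08528.
\bibitem{Benning} M.~Benning, E.~Celledoni, M.~J.~Ehrhardt, B.~Owren, C.-B.~Sch\"onlieb. Deep learning as optimal control problems: models and numerical methods. \emph{J. Comput. Dyn.} 6 (2019).
\bibitem{BMP} D.~Bienstock, G.~Mu\~noz, S.~Pokutta. Principled deep neural network training through linear programming. \emph{Discrete Optim.} 49 (2023).
\bibitem{Chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt, D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS} (2018).
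\bibitem{Cheney} E.~W.~Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{CZ} C.~Conley, E.~Zehnder. The Birkhoff--Lewis fixed point theorem and a conjecture of V.~I.~Arnold. \emph{Invent. Math.} 73 (1983).
\bibitem{CGS} E.~C.~Cyr, S.~G\"unther, J.~B.~Schroder. Multilevel initialization for layer-parallel deep neural network training. arXiv:1912.08974.
\bibitem{FNN} M.~Feischl, J.~Nick, D.~Niederkofler. New applications for optimal adaptivity. arXiv:2611.30398.
\bibitem{FT} C.~Foias, R.~Temam. Determination of the solutions of the Navier--Stokes equations by a set of nodal values. \emph{Math. Comp.} 43 (1984).
\bibitem{GKK} L.~Gaedke-Merzh\"auser, A.~Kopani\v{c}\'akov\'a, R.~Krause. Multilevel minimization for deep residual networks. arXiv:2004.06196.
\bibitem{GV} V.~Gelfreich, A.~Vieiro. Interpolating vector fields for near identity maps and averaging. \emph{Nonlinearity} 31 (2018).
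\bibitem{GKMR} S.~Goel, A.~Klivans, P.~Manurangsi, D.~Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.
\bibitem{GKT} S.~Gratton, A.~Kopani\v{c}\'akov\'a, Ph.~L.~Toint. Multilevel objective-function-free optimization with an application to neural networks training. arXiv:2302.07049.
\bibitem{HR} E.~Haber, L.~Ruthotto. Stable architectures for deep neural networks. arXiv:1705.03341.
\bibitem{HHK} M.~Hinterm\"uller, M.~Hinze, D.~Korolev. Layerwise goal-oriented adaptivity for neural ODEs: an optimal control perspective. arXiv:2601.07397.
\bibitem{HC} B.~Houska, B.~Chachuat. Global optimization in Hilbert space. \emph{Math. Program.} 173 (2019).
\bibitem{KMRZ} A.~Kawamura, N.~M\"uller, C.~R\"osnick, M.~Ziegler. Computational benefit of smoothness: parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. \emph{J. Complexity} 31 (2015).
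\bibitem{KBD} C.~G.~Krishnanunni, T.~Bui-Thanh, C.~Dawson. Topological derivative approach for deep neural network architecture adaptation. arXiv:2502.06885.
\bibitem{KSB} C.~G.~Krishnanunni, T.~Scott, T.~Bui-Thanh. An optimal control approach for neural network architecture adaptation with a posteriori error estimation. arXiv:2607.07637.
\bibitem{Mil} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15 (1964).
\bibitem{Nei} A.~I.~Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48 (1984).
\bibitem{Ren} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{J. Symbolic Comput.} 13 (1992).
\bibitem{Tref} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{WLPCZ} H.-Y.~Wang, D.~Luo, T.~Poggio, I.~L.~Chuang, L.~Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504.
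\bibitem{ZLWJ} Y.~Zhang, J.~D.~Lee, M.~J.~Wainwright, M.~I.~Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
\end{thebibliography}

\end{document}
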